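\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\nf}{\underline{n}}

\begin{document}

\title{Retrieval Sequencing with Side Access and Few Targets per Stack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a side-access storage system, a robot reaches a requested bin after every bin in its way has been lifted. The retrieval sequencing problem asks for an order in which to retrieve $n$ requested bins from $m$ stacks, one per cycle, so that the total number of lifted bins is minimal. We ask how its complexity depends on the largest number $q$ of requested bins in one stack, and hence on the height of the rack. We prove that an optimal order moves back across any gap between adjacent stacks at most $q$ times. For any number of stacks of any heights, we obtain an exact algorithm with running time $2^{O(q)}mn^q$ and a $(1+\varepsilon)$-approximation with running time $(2q/\varepsilon)^{O(q)}m$. Under the Exponential Time Hypothesis, the exponents of $n$ and $1/\varepsilon$ are optimal up to constant factors, even if all stacks have the same height. The reduction shows that the problem is W[1]-hard in the height and strongly NP-hard. Finally, if a cycle may retrieve several bins, the problem is strongly NP-hard already for $q=1$.
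\end{abstract}

\section{Introduction}\label{sec:intro}

A side-access storage system keeps bins in a row of stacks with no aisle between them. To fetch a requested bin, called a target, the system lifts every bin that stands in the way, and a robot drives to the target over the bins left in place. Each lifted bin costs one unit of energy. A retrieval near the entry makes later retrievals cheaper, but it also lowers the surface on which the robot drives and may cut off targets farther inside. The retrieval sequencing problem is to order a given pick list, with one target per cycle, at minimum total energy.

The complexity of this problem has been studied in terms of the number of stacks. A rack, however, is more easily extended in length than in height, and a pick list spread over a long rack may request only a few bins from each stack. We therefore leave the number of stacks unrestricted and ask how the complexity depends on the number of targets per stack. In particular, can a rack of fixed height and arbitrary length be sequenced optimally in polynomial time, and must the degree of the polynomial grow with the height?

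\paragraph{Previous work.}
\citet{Fliedner} introduce the batched problem, in which one cycle may retrieve several targets. They characterize feasibility, give exponential exact methods, and prove strong NP-completeness using three tall stacks with many targets. The closest work is that of \citet{Gul}, who studies the single-target problem. She writes the energy as a constant plus a pairwise penalty, proves that optimal orders are laminar within each stack, and solves the two-stack case in $O(n^6)$ time. For three stacks, she optimizes over a restricted class of orders in $O(n^{10})$ time. Her only exact method for arbitrary racks is a dynamic program over subsets of targets, and she asks whether the general problem is NP-hard.

Our hard instances are related to distances between rankings. Finding a linear extension of a partial order that is closest to a given total order in Kendall tau distance is NP-hard \citep{BGHa}. For the Spearman footrule distance, the corresponding problem is solvable in linear time on interval orders \citep{BGHb}.

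We borrow two techniques. Our approximation scheme rounds table entries geometrically along a shallow decomposition, an approach developed for graph widths by \citet{Lampis}. Our reduction encodes vertices by a Sidon set, using a variant of the construction of \citet{ET}. Such number-theoretic encodings are common in parameterized hardness proofs for numerical problems; see, for example, \citet{JKMS}.

\paragraph{Our Contribution.}
Let $q$ be the largest number of targets in one stack. We assign a level to every retrieval and show that each optimal order sweeps the rack from left to right at strictly decreasing levels. Only $q+1$ levels are relevant at any stack, however tall the rack is. This lets us build the solution stack by stack instead of cycle by cycle. For every fixed $q$, and thus for every fixed height, we obtain a polynomial-time exact algorithm and a linear-time approximation scheme.

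We then prove a matching lower bound. Unless the Exponential Time Hypothesis (ETH) fails, racks with $N$ bins and uniform height $H$ cannot be solved in time $f(H)N^{o(H)}$. Under ETH, the best possible degree of the polynomial is therefore $\Theta(H)$ in terms of the height and $\Theta(q)$ in terms of the number of targets per stack. The main tool is a realizability lemma, by which the position of a target in a long rack simulates an arbitrary convex cost. The same reduction answers G\"ul's NP-hardness question and shows that the Kendall tau problem above remains NP-hard on interval orders.

Lastly, the bound on $q$ separates the two modes of operation. Single-target retrieval is polynomial for every fixed $q$, whereas batched retrieval is strongly NP-hard for $q=1$ if the height is unrestricted.

Sections~\ref{sec:model} and~\ref{sec:sweep} state the problem and prove the sweep structure. Section~\ref{sec:alg} gives the algorithms, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:batch} the result on batching. Section~\ref{sec:conclusion} lists open problems. The longer proofs are in the appendix.

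\section{Problem Statement and Parameters}\label{sec:model}

We use the model of \citet{Gul}. A \emph{rack} consists of stacks $1,\dots,m$, numbered from the entry on the left. Stack $t$ initially holds $n(t)$ bins at heights $0,\dots,n(t)-1$, of which $m_t$ are targets. Target $b$ lies in stack $s(b)$ at initial height $h(b)$. We write
\[
n=\sum_t m_t\ge 1,\qquad q=\max_t m_t,\qquad H=\max_t n(t),\qquad \nf(t)=n(t)-m_t .
\]
Thus $q\le\min(n,H)$. The input lists all stack heights and target positions. Running times count arithmetic operations on integers of polynomial length, and $x^+=\max(x,0)$.

A target in stack $s$ at current height $h$ is \emph{accessible} if every stack $t<s$ currently holds at least $h$ bins. Retrieving it lifts the bins above it and the bins at heights at least $h$ in all stacks $t<s$. The target then leaves the rack, and the bins above it descend by one. A retrieval order $\pi$ is \emph{feasible} if each target is accessible at its turn. Its energy $E(\pi)$ is the total number of lifted bins, and $\OPT$ is the minimum energy of a feasible order.

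We need the following result only for the lower bound.

\begin{lemma}[Penalty identity; {\citealp[Lemma~1]{Gul}}]\label{lem:penalty}
Every feasible order satisfies $E(\pi)=E_0+P(\pi)$, where
\[
E_0=\sum_b\Bigl[\sum_{t\le s(b)}n(t)-s(b)h(b)-1\Bigr]-\binom n2
\]
and $P(\pi)$ is the following sum over pairs of targets. A pair in different stacks costs $1$ if its right target is retrieved first. A pair in the same stack $s$ costs $s$ if its lower target is retrieved first. All other pairs cost $0$.
\end{lemma}

\section{The Sweep Structure of Optima}\label{sec:sweep}

This section identifies a quantity that never increases along an optimal order. Fix a feasible order, and let $\hat h(b)$ be the height of $b$ when it is retrieved. The \emph{level} $\lambda(b)$ is the smallest number of bins in any of the stacks $1,\dots,s(b)$ immediately after $b$ is retrieved. Accessibility gives $\hat h(b)\le\lambda(b)$.

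Let $\mu_s=\min_{t\le s}n(t)$, and define the \emph{window} of stack $s$ as
\[
W_s=\{\mu_s-q,\dots,\mu_s\}.
\]
No stack loses more than $q$ bins, so $\lambda(b)\in W_{s(b)}$. Since $\mu_s$ is nonincreasing in $s$,
\begin{equation}\label{eq:window}
W_t\cap W_s\subseteq W_j\qquad\text{whenever } t\le j\le s .
\end{equation}

A \emph{return} is a pair $(a,b)$ of targets such that $b$ is retrieved immediately after $a$ and $s(b)<s(a)$. It \emph{crosses gap $j$} if $s(b)\le j<s(a)$. The returns divide an order into \emph{sweeps}, each of which moves from left to right.

\begin{theorem}[Sweep structure]\label{thm:sweep}
Along every optimal order, the level is nonincreasing, and it decreases strictly at each return. Consequently, an optimal order has at most $H$ sweeps, and at most $q$ of its returns cross any one gap.
\end{theorem}

\begin{proof}
Let $b$ be retrieved immediately after $a$. If $s(a)\le s(b)$, then $\lambda(b)\le\lambda(a)$ by definition. Otherwise, let $\ell\ge\hat h(a)$ be the number of bins in stack $s(b)$ when $a$ is retrieved. Suppose that $\ell>\hat h(a)$, and exchange the two retrievals. The cycle of $b$ does not involve stack $s(a)$ and is unchanged. Target $a$ stays accessible, and its cycle lifts one bin fewer. All other cycles are unchanged, which contradicts optimality. Hence $\ell=\hat h(a)$, and
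\[
\lambda(b)\le\ell-1<\hat h(a)\le\lambda(a).
\]

All levels lie in $\{0,\dots,H-1\}$, so there are at most $H$ sweeps. If the return $(a,b)$ crosses gap $j$, then
\[
\mu_j-q\le\mu_{s(b)}-q\le\lambda(b)<\lambda(a)\le\mu_{s(a)}\le\mu_j .
\]
This leaves $q$ values for $\lambda(b)$, and different returns have different values.
\end{proof}

The bound $q$ is attained. Take two stacks with $q$ and $q+1$ bins, and request the top $q$ bins of each. The only order of energy zero alternates between the stacks, beginning with stack~2, and has $q$ returns.

\section{Few Targets per Stack: An Exact Reduction and Two Algorithms}\label{sec:alg}

We first replace the retrieval order by one independent choice per stack (Section~\ref{sec:plans}). We then optimize these choices exactly (Section~\ref{sec:dp}) and approximately (Section~\ref{sec:scheme}).

\subsection{An Exact Reduction to Stack Plans}\label{sec:plans}

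\begin{definition}[Plan]\label{def:plan}
A \emph{plan} for stack $s$ is an ordering $b_1,\dots,b_{m_s}$ of its targets together with levels $\lambda_1\ge\dots\ge\lambda_{m_s}$ in $W_s$ such that, for every $i$,
\[
\hat h_i\le\lambda_i\le n(s)-i,\qquad\text{where}\quad
\hat h_i=h(b_i)-\#\{j<i: h(b_j)<h(b_i)\}.
\]
Given one plan per stack, their \emph{merge} retrieves the targets by decreasing level. Ties are broken by increasing stack index, and then by the ordering in the plan.
\end{definition}

A stack without targets has only the empty plan. For a given plan of stack $s$, let $n_s(\lambda)$ be $n(s)$ minus the number of its targets with level at least $\lambda$. We associate two vectors and a number with the plan. For $\lambda\in W_s$, set
\[
y_s(\lambda)=\#\{i:\lambda_i=\lambda\},\qquad
z_s(\lambda)=n_s(\lambda)-\max\bigl(\lambda,\nf(s)\bigr),
\]
and let both vectors vanish outside $W_s$. Further, set
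\[
e_s=\sum_{i=1}^{m_s}\Bigl[n(s)-i-\hat h_i+\sum_{t<s}\bigl(\max(\lambda_i,\nf(t))-\hat h_i\bigr)\Bigr].
\]
The number $e_s$ counts the lifts that the plan causes regardless of the other plans. The entry $z_s(\lambda)$ counts the additional bins that it leaves in the way of a sweep at level $\lambda$. We write $\langle z,y\rangle=\sum_\lambda z(\lambda)y(\lambda)$.

\begin{theorem}[Reduction to plans]\label{thm:plans}
Every optimal order is a merge of plans. Conversely, for any choice of one plan per stack, the merge $\pi$ is feasible and
\begin{equation}\label{eq:energy}
E(\pi)=\sum_s e_s+\sum_{t<s}\langle z_t,y_s\rangle .
\end{equation}
Here $e_s\ge0$, and all entries of $y_s$ and $z_s$ lie in $\{0,\dots,q\}$.
\end{theorem}

\begin{proof}
Restrict an optimal order and its levels to one stack. By Theorem~\ref{thm:sweep} and the definition of the level, the result is a plan. By the same theorem, the targets of one level are retrieved consecutively and without a return. The order is therefore the merge of these plans.

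Now choose arbitrary plans. For every stack $t$ and every $\lambda\le\mu_t$, we have $n_t(\lambda)\ge\lambda$. Indeed, let $i$ targets of stack $t$ have level at least $\lambda$. If $i=0$, then $n_t(\lambda)=n(t)\ge\mu_t$. If $i>0$, then $n_t(\lambda)=n(t)-i\ge\lambda_i\ge\lambda$. Since also $\nf(t)\le n_t(\lambda)\le n(t)$, we obtain $0\le z_t(\lambda)\le q$. The bounds on $y_s$ and $e_s$ are immediate. Moreover,
\begin{equation}\label{eq:split}
n_t(\lambda)=\max\bigl(\lambda,\nf(t)\bigr)+z_t(\lambda)\qquad\text{for all }\lambda\le\mu_t,
\end{equation}
because both sides equal $\nf(t)$ when $\lambda<\mu_t-q$.

When the merge reaches target $b_i$ of stack $s$, this target is at height $\hat h_i$, and each stack $t<s$ holds $n_t(\lambda_i)$ bins. As $\lambda_i\le\mu_s\le\mu_t$, we have $n_t(\lambda_i)\ge\lambda_i\ge\hat h_i$. The target is thus accessible, and its cycle lifts
\[
n(s)-i-\hat h_i+\sum_{t<s}\bigl(n_t(\lambda_i)-\hat h_i\bigr)
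\]
bins. Substituting~\eqref{eq:split} and summing over all targets gives~\eqref{eq:energy}.
\end{proof}

The proof uses only that $m_t\le q$ for all $t$. The theorem therefore remains valid if the windows are defined with any larger value of $q$.

\subsection{The Sliding-Window Dynamic Program}\label{sec:dp}

By~\eqref{eq:window} and~\eqref{eq:energy}, the first $j$ stacks affect the remaining ones only through the entries of $z_1+\dots+z_j$ in $W_j$. These entries form the state of our dynamic program. For a vector $x$, let $x|_j$ be obtained by setting all entries outside $W_j$ to zero.

\begin{theorem}[Polynomial-time solvability for fixed $q$]\label{thm:dp}
In time $O(q^2(8n)^q m)$, one can find an optimal retrieval order or decide that no feasible order exists. In particular, the problem is polynomially solvable for every fixed height.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:plans}, the instance is feasible exactly when every stack has a plan. For a choice of plans, put $Z_j=(z_1+\dots+z_j)|_j$ and $Z_0=0$. Property~\eqref{eq:window} gives
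\[
\sum_{t<j}\langle z_t,y_j\rangle=\langle Z_{j-1},y_j\rangle,
\qquad Z_j=(Z_{j-1}+z_j)|_j .
\]
Starting from $D_0(0)=0$, we compute
\[
D_j(Z')=\min\bigl\{D_{j-1}(Z)+e_j+\langle Z,y_j\rangle:\ (Z+z_j)|_j=Z'\bigr\},
\]
where the minimum is over reachable states $Z$ and plans for stack $j$. By~\eqref{eq:energy}, $\OPT=\min_Z D_m(Z)$. Backtracking recovers optimal plans. Their merge takes $O(qm)$ time by bucket sorting, since the union of the windows can be listed in decreasing order in one pass.

To count the states, note that for $\lambda\in W_j$, equation~\eqref{eq:split} yields
\[
Z_j(\lambda)=\#\{\text{targets of stacks }1,\dots,j\text{ with level below }\lambda\}-\sum_{t\le j}\bigl(\lambda-\nf(t)\bigr)^+ .
\]
The last sum does not depend on the plans. The count is nondecreasing in $\lambda$, is at most $n$, and is zero at $\lambda=\mu_j-q$. Hence each stage has at most $\binom{n+q}{q}\le(2n)^q/q!$ states, which we address by these counts. A stack has at most $q!\binom{2q}{q}\le q!\,4^q$ plans. Each stage therefore has at most $(8n)^q$ transitions.

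Finally, $e_j$ requires the values
\[
\sum_{t<j}\max\bigl(\lambda,\nf(t)\bigr)=\sum_{t<j}\nf(t)+\sum_{t<j}\bigl(\lambda-\nf(t)\bigr)^+
\qquad(\lambda\in W_j).
\]
The $t$-th term of the last sum vanishes unless $\lambda\in W_t$. This sum can thus be carried from stack to stack like $Z_j$, in $O(q)$ time per stack. Each transition then takes $O(q^2)$ time.
\end{proof}

\subsection{A Linear-Time Approximation Scheme}\label{sec:scheme}

All terms in~\eqref{eq:energy} are nonnegative. A small relative error in the vectors therefore causes only a small relative error in the energy. We combine the stacks along a balanced binary tree and keep one partial solution among those with nearly equal vectors. Using coarser rounding near the leaves makes the running time linear in the length of the rack.

\begin{theorem}[Approximation scheme]\label{thm:scheme}
For every feasible instance and every rational $\varepsilon\in(0,1]$, a feasible order of energy at most $(1+\varepsilon)\OPT$ can be computed in time $(2q/\varepsilon)^{O(q)}m$.
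\end{theorem}

Appendix~\ref{app:scheme} contains the proof.

\section{Uniform Height: Realizability and a Matching Lower Bound}\label{sec:lower}

We now show that the exponents in Section~\ref{sec:alg} must grow linearly unless ETH fails. We introduce a class of racks on which sequencing amounts to minimizing inversions (Section~\ref{sec:switch}), realize convex costs in these racks (Section~\ref{sec:real}), and encode the clique problem (Section~\ref{sec:clique}).

\subsection{Switch Racks}\label{sec:switch}

In this section, every stack holds exactly $H$ bins. We use two kinds of stacks with targets.
\begin{itemize}
\item A stack of type $T_j$, where $0\le j<H$, has its targets at heights $j,\dots,H-1$.
\item A stack of type $S_{a,b}$, where $0\le a<b<H$, has its targets at height $a$ and at heights $b+1,\dots,H-1$. The target at height $a$ is called a \emph{switch}.
\end{itemize}
Targets other than switches are \emph{fixed}. A \emph{switch rack} with $n$ targets consists of $n^2$ stacks without targets, followed by stacks of these types.

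A \emph{labeling} $\lambda$ assigns to each fixed target its height, and to the switch of each stack $S_{a,b}$ an integer in $[a,b]$. An \emph{inversion} is a pair of targets $x,x'$ with $s(x)<s(x')$ and $\lambda(x)<\lambda(x')$. Let $\inv(\lambda)$ be the number of inversions.

\begin{lemma}[Reduction to labelings]\label{lem:label}
Every switch rack is feasible and satisfies $\OPT=E_0+\min_\lambda\inv(\lambda)$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:plans} with $H$ in place of $q$, so that every window is $\{0,\dots,H\}$. If a stack is ordered from top to bottom, Definition~\ref{def:plan} requires $h(b_i)\le\lambda_i\le H-i$. This forces the level of a fixed target to equal its height and allows the interval $[a,b]$ for a switch. Labelings are therefore exactly the choices of top-to-bottom plans. The merge of a labeling $\lambda$ is feasible and has penalty $\inv(\lambda)<n^2$.

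By Lemma~\ref{lem:penalty}, an order that does not retrieve every stack from top to bottom has penalty greater than $n^2$. Every optimal order is thus the merge of a labeling.
\end{proof}

\subsection{Realizability of Convex Costs}\label{sec:real}

We arrange the switches in groups, one for each pair $(a,b)$ in use. The order of the groups is determined by
\[
\Psi(\lambda)=\lambda^3+H^2\lambda^2-(H^2+1)\lambda,
\qquad
\sigma(a,b)=\frac{\Psi(b)-\Psi(a)}{b-a}.
\]
Explicitly, $\sigma(a,b)=(a+b)^2+H^2(a+b-1)-ab-1$. Since $0\le ab<H^2$, this integer determines first $a+b$ and then $ab$. Distinct pairs with $0\le a<b<H$ thus have distinct values of $\sigma$. Moreover, $\sigma$ is increasing in each argument.

Let $\mathcal I$ be a nonempty set of such pairs, each $I\in\mathcal I$ with a positive integer size $\ell_I$. For an integer vector $\xi$ with $0\le\xi_I\le\ell_I$, form a sequence as follows. For each $I=(a,b)$, in order of increasing $\sigma$, write a block of $\xi_I$ copies of $b$ followed by $\ell_I-\xi_I$ copies of $a$. Let $X(\xi)$ be the number of pairs of positions in which the earlier entry is smaller than the later one.

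\begin{lemma}[Realizability]\label{lem:real}
For each $I\in\mathcal I$, let $\Phi_I:\{0,\dots,\ell_I\}\to\mathbb Z$ be convex. Let the integer $U$ bound all $\ell_I$ and all $|\Phi_I(i)-\Phi_I(i-1)|$. In time polynomial in $H$ and $U$, one can construct a switch rack of height $H$ and an integer $E_1$ such that
\[
\OPT=E_1+\min_\xi\Bigl[X(\xi)+\sum_{I\in\mathcal I}\Phi_I(\xi_I)\Bigr].
\]
\end{lemma}

The construction, given in Appendix~\ref{app:real}, uses fixed targets for three purposes. Stacks at the far end make the cost of each switch strictly concave in its label, so that only the labels $a$ and $b$ are used. Stacks between the groups make these two labels almost equally costly. Stacks inside a group then set the remaining difference for its $i$-th switch to exactly $\Phi_I(i)-\Phi_I(i-1)$.

\subsection{The Lower Bound}\label{sec:clique}

Deciding whether a graph with $V$ vertices has a clique of size $k$ is NP-complete \citep{Karp} and W[1]-hard in $k$ \citep{DF}. Under ETH, it cannot be done in time $f(k)V^{o(k)}$ for any computable $f$ \citep{CHKX}.

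A tight reduction must perform $\Theta(k^2)$ adjacency tests with only $O(k)$ heights. We use three consecutive heights to store one vertex, encoded by the number of switches that take their upper label. Each adjacency test is a group whose two labels belong to the two vertices concerned, so it needs no heights of its own. The tests interfere with one another, but we make the vertex groups so large that this interference does not affect the answer.

\begin{theorem}[Lower bound]\label{thm:lower}
Consider feasible instances in which every stack holds exactly $H$ bins, and let $N=mH$.
\begin{enumerate}
\item[(a)] Deciding whether $\OPT$ is at most a given bound is W[1]-hard with parameter $H$. It is strongly NP-complete when $H$ is part of the input.
\item[(b)] Under ETH, no algorithm finds an optimal order in time $f(H)N^{o(H)}$ for a computable $f$.
\item[(c)] Under ETH, no algorithm that is given $\varepsilon\in(0,1]$ finds a $(1+\varepsilon)$-approximation in time $f(H)(N/\varepsilon)^{o(H)}$ for a computable $f$.
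\end{enumerate}
These statements hold already for switch racks. Since $q\le H$, they also hold with $q$ as the parameter.
\end{theorem}

We prove the theorem in Appendix~\ref{app:lower}. It has the following consequence for rankings. Recall that an interval order is given by a family of closed intervals, where one element precedes another if its interval lies entirely above that of the other. The Kendall tau distance of two total orders is the number of pairs on which they disagree.

\begin{corollary}[Interval orders]\label{cor:kendall}
It is NP-hard to find a linear extension of an interval order with minimum Kendall tau distance to a given total order.
\end{corollary}

\begin{proof}
List the targets of a switch rack stack by stack, each from top to bottom, and give each target the interval of its permitted labels. Sorting by decreasing label, with ties in list order, turns a labeling $\lambda$ into a linear extension at distance $\inv(\lambda)$ from the list.

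Conversely, take a linear extension, and label $x$ with the smallest upper endpoint among the intervals of $x$ and its predecessors. This label lies in the interval of $x$, because no predecessor has an interval entirely below it. The labels are nonincreasing along the extension, so each inversion is a disagreement with the list. The minimum distance is therefore $\min_\lambda\inv(\lambda)$, and Lemma~\ref{lem:label} and Theorem~\ref{thm:lower}(a) apply.
\end{proof}

\section{Batching with One Target per Stack}\label{sec:batch}

This section shows that Theorem~\ref{thm:dp} does not extend to batching unless $\mathrm P=\mathrm{NP}$. In the model of \citet{Fliedner}, a cycle begins by lifting a top part of each stack. The robot then retrieves targets one after another. It may take the target in stack $s$ at height $h$ if that stack has exactly $h+1$ unlifted bins and every earlier stack has exactly $h$. The cycle costs the number of lifted bins.

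\begin{theorem}[Hardness of batching]\label{thm:batch}
With unrestricted stack heights, minimizing the energy of batched retrieval is strongly NP-hard even if no stack contains more than one target.
\end{theorem}

\begin{proof}
The feedback arc set problem asks for an ordering of the vertices $1,\dots,k$ of a digraph with the fewest backward arcs. It is NP-hard \citep{Karp}. By subdividing arcs, we may assume that any two vertices are joined by at most one arc. For $i<j$, let $\epsilon_{ij}$ be $1$ if $j\to i$ is an arc, $-1$ if $i\to j$ is an arc, and $0$ otherwise. Put
\[
a_j(0)=0,\qquad a_j(i)=3i+\epsilon_{ij}\quad(1\le i<j),\qquad a_j(j)=3j .
\]
A \emph{$j$-stack} has $k+1$ bins and one target, at height $j$. The rack begins with a stack of $M$ bins without targets, followed by segments $1,\dots,k$. For $j=k,k-1,\dots,i$ in this order, segment $i$ contains $a_j(i)-a_j(i-1)\ge1$ copies of the $j$-stack. We set $M=k(N_0+k+1)+1$, where $N_0$ is the number of bins in the segments. All numbers are polynomial in $k$.

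No target ever changes its height, and every stack keeps at least $k$ bins. All targets of one height can therefore be retrieved in one cycle at any time. Conversely, a cycle retrieves targets of only one height, namely the number of unlifted bins in the first stack. Each such cycle costs between $M-k$ and $M+N_0$. Since $(k+1)(M-k)>k(M+N_0)$, an optimal solution uses exactly one cycle for each height $j$.

This cycle reaches the last stack of segment $j$. Its minimum cost is a constant minus the number of targets already removed from segments $1,\dots,j$. Consider a pair $i<j$. If cycle $i$ comes first, it saves $3i$ lifts in cycle $j$. Otherwise, cycle $j$ saves $a_j(i)=3i+\epsilon_{ij}$ lifts in cycle $i$. The total energy is thus a computable constant plus the number of backward arcs in the order of the cycles.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A long rack does not by itself make retrieval sequencing hard. The two sides of any gap interact through only $q+1$ levels, which gives a polynomial-time algorithm for every fixed number $q$ of targets per stack. Under ETH, the degree of this polynomial must grow linearly in $q$, even when all stacks have the same height. Accepting a fixed relative error reduces the dependence on the length of the rack to linear. These are worst-case results, and we have not evaluated the algorithms computationally.

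Our bounds determine the exponent only up to a constant factor, so it is open whether $n^{q}$ can be replaced by $n^{cq+O(1)}$ for some $c<1$. For batching, Theorem~\ref{thm:batch} uses tall stacks and large batches. It would be interesting to know whether batched retrieval is polynomial for fixed height, or when both $q$ and the batch size are fixed.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{The Approximation Scheme}\label{app:scheme}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Append stacks without targets until $m$ is a power of two, and place the stacks in order at the leaves of a complete binary tree. A node of height $d$ represents an interval of $2^d$ stacks.

\emph{Step 1 (Signatures).}
The \emph{signature} of a choice of plans for stacks $i,\dots,j$ is the triple
\[
C=\sum_{s=i}^{j}e_s+\sum_{i\le t<s\le j}\langle z_t,y_s\rangle,\qquad
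Y=\Bigl(\sum_{s=i}^j y_s\Bigr)\Big|_i,\qquad
Z=\Bigl(\sum_{s=i}^j z_s\Bigr)\Big|_j .
\]
Let $(C',Y',Z')$ be the signature of a choice for stacks $j+1,\dots,k$. By~\eqref{eq:window}, the combined choice has signature
\begin{equation}\label{eq:combine}
\bigl(C+C'+\langle Z,Y'\rangle,\ \ Y+Y'|_i,\ \ Z|_k+Z'\bigr).
\end{equation}

\emph{Step 2 (Trimming).}
At a leaf, store all plans. At height $d\ge1$, put $\delta_d=\varepsilon/(8d^2)$. Define $\tau_0=0$ and $\tau_{r+1}=\lfloor(1+\delta_d)\tau_r\rfloor+1$, and call each set $\{\tau_r,\dots,\tau_{r+1}-1\}$ a \emph{class}. Any two members $x,x'$ of a class satisfy $x\le(1+\delta_d)x'$.

At a node of height $d$, combine all pairs of choices stored at its children. Group the results by the classes of the $2q+2$ window entries of $Y$ and $Z$. From each group, store one choice with minimum $C$, represented by its signature and two pointers.

\emph{Step 3 (Error).}
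Let $\rho_d=\prod_{r=1}^d(1+\delta_r)$. We claim that for every choice with signature $(C^*,Y^*,Z^*)$ at a node of height $d$, some stored choice satisfies
\[
C\le\rho_d^2C^*,\qquad Y\le\rho_dY^*,\qquad Z\le\rho_dZ^* .
\]
This holds at the leaves. At an inner node, apply the claim to the two halves of the given choice and combine the resulting stored choices. Since all terms in~\eqref{eq:combine} are nonnegative, the combination satisfies the three inequalities with $\rho_{d-1}$. Passing to the stored member of its group does not increase $C$ and multiplies each vector entry by at most $1+\delta_d$. This proves the claim.

At the root, $C$ is the energy of the merge, which is feasible by Theorem~\ref{thm:plans}. The guarantee follows from $\rho_d^2\le\exp(\varepsilon\pi^2/24)\le1+\varepsilon$.

\emph{Step 4 (Running time).}
The leaf signatures are computed as in Theorem~\ref{thm:dp}, in time $(2q)^{O(q)}m$. At height $d$, all vector entries are at most $q2^d$ and hence fall into $O(qd^3/\varepsilon)$ classes. Each of the $m/2^d$ nodes at this height is therefore processed in time $(2qd/\varepsilon)^{O(q)}$. Since $\sum_{d\ge1}d^{O(q)}2^{-d}=(2q)^{O(q)}$, the total time is $(2q/\varepsilon)^{O(q)}m$.
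\end{proof}

\subsection{Realizability}\label{app:real}

Consider a switch with label $\lambda$ and another stack whose fixed targets are at heights $j,\dots,H-1$, where $0\le j\le H$. The number of inversions between them is
\begin{equation}\label{eq:run}
\begin{cases}
(\lambda-j)^+ & \text{if the stack is to the left of the switch},\\
H-j-(\lambda-j+1)^+ & \text{if it is to the right}.
\end{cases}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Put $w_{I,i}=\Phi_I(i)-\Phi_I(i-1)$. These integers lie in $[-U,U]$ and are nondecreasing in $i$.

\emph{Step 1 (Groups).}
The group of $I=(a,b)$ consists of $\ell_I$ stacks $S_{a,b}$ and $2U+2H$ stacks $T_b$, placed consecutively in an internal order chosen in Step~4. Arrange the groups from left to right by increasing $\sigma$. Let $R$ be the total number of targets in all groups, and put $G=2(R+U+2H)$.

Suppose that a switch of group $I$ changes its label from $a$ to $b$. Let $\Delta_I$ be the resulting change in its number of inversions with the fixed targets of the other groups. Each other group lies entirely on one side of the switch. Hence $\Delta_I$ depends neither on the switch nor on the internal orders, and $|\Delta_I|\le R$. Let $d_I$ be the least even integer with $\Delta_I+d_I(b-a)\ge U$. Then
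\begin{equation}\label{eq:offset}
U\le\Delta_I+d_I(b-a)<U+2H,\qquad |d_I|\le G/2 .
\end{equation}

\emph{Step 2 (Stacks between the groups).}
Put $\nu_I=G\sigma(I)+d_I$, and write $\nu_1,\dots,\nu_p$ for these numbers in the order of the groups. They are even. They are also nondecreasing, because the values of $\sigma$ are distinct integers and $|d_I|\le G/2$.

Insert $(\nu_{i+1}-\nu_i)/2$ stacks $T_0$ between groups $i$ and $i+1$. Insert $|\nu_1+\nu_p|/2$ further stacks $T_0$ before the first group if $\nu_1+\nu_p\ge0$, and after the last group otherwise. For each group $I$, the number of stacks $T_0$ on its left minus the number on its right is now $\nu_I$. By~\eqref{eq:run}, a switch of this group with label $\lambda$ has $\nu_I\lambda+\text{const}$ inversions with these stacks.

\emph{Step 3 (Stacks at the far end).}
For $j=2,\dots,H-1$, append $G\,(6(j-1)+2H^2)$ stacks $T_j$. For integers $0\le\lambda<H$,
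\[
\sum_{j=2}^{H-1}\bigl(6(j-1)+2H^2\bigr)(\lambda-j+1)^+=\Psi(\lambda),
\]
since both sides vanish at $0$ and $1$ and have second difference $6\lambda+2H^2$ at $\lambda=1,\dots,H-2$. By~\eqref{eq:run}, a switch with label $\lambda$ has $-G\Psi(\lambda)+\text{const}$ inversions with the appended stacks. Finally, place $n^2$ stacks without targets at the entry. The size of the rack is polynomial in $H$ and $U$.

\emph{Step 4 (The order inside a group).}
For $I=(a,b)$, put $c_{I,i}=\Delta_I+d_I(b-a)-w_{I,i}$. These numbers are nonincreasing in $i$ and, by~\eqref{eq:offset}, lie in $[0,2U+2H]$. We can therefore order the group so that exactly $c_{I,i}$ of its stacks $T_b$ are to the right of its $i$-th switch.

Change the label of this switch from $a$ to $b$. By~\eqref{eq:run}, it loses one inversion with each stack $T_b$ on its right in the group. Its inversions with the remaining fixed targets of the group are unchanged. Its total number of inversions with fixed targets thus changes by
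\begin{equation}\label{eq:marginal}
\Delta_I+\nu_I(b-a)-G\sigma(I)(b-a)-c_{I,i}=w_{I,i}.
\end{equation}

\emph{Step 5 (Only endpoints are used).}
Fix all labels except the label $\lambda$ of one switch in group $I$. The number of inversions is then
\[
\text{const}+\nu_I\lambda-G\Psi(\lambda)+\theta(\lambda),
\]
where $\theta(\lambda)\in[0,R]$ counts the inversions of the switch with targets in the groups. The second differences of this function are at most $2R-2GH^2<0$. It is therefore strictly concave and has no minimizer strictly between $a$ and $b$. Hence, in a labeling with the fewest inversions, every switch takes an endpoint of its interval.

\emph{Step 6 (The objective).}
Consider such an endpoint labeling, and let $\xi_I$ switches of group $I$ take their upper label. The number of inversions between switches of different groups depends only on $\xi$ and equals $X(\xi)$. By~\eqref{eq:marginal}, the number of inversions involving a fixed target is a computable constant plus the sum of $w_{I,i}$ over the switches with their upper label.

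For given $\xi$, this sum is minimized by giving the upper label to the first $\xi_I$ switches of each group. It then equals $\sum_I(\Phi_I(\xi_I)-\Phi_I(0))$, and no two switches of one group form an inversion. The claim now follows from Lemma~\ref{lem:label}.
\end{proof}

\subsection{The Reduction from Clique}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We are given a graph on the vertices $1,\dots,V$ and ask for a clique of size $k-1$. We may assume that $4\le k\le V+1$. We may also assume that $k$ is even, by adding a universal vertex and increasing $k$ if necessary.

\emph{Step 1 (A system of differences).}
Put $g_i=i+2Vi^2$. For $i\ne j$, the difference $g_j-g_i$ determines the pair $(i,j)$. Indeed, its residue modulo $2V$ determines $j-i$, since $|j-i|<V$. The difference then determines $j^2-i^2$ and hence $j+i$.

Let $L=kg_V$. For $0\le u<v<k$, define subsets of $[-L,L]$ by
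\[
\mathcal D_{0v}=\{kg_i:1\le i\le V\},\qquad
\mathcal D_{uv}=\{k(g_j-g_i): i,j\text{ adjacent}\}\quad(u\ge1).
\]
The graph has a clique of size $k-1$ if and only if there are integers $x_0,\dots,x_{k-1}\in[-L,L]$ with
\begin{equation}\label{eq:system}
\sum_v x_v=0,\qquad x_v-x_u\in\mathcal D_{uv}\quad\text{for all }u<v .
\end{equation}
Given a clique $i_1,\dots,i_{k-1}$, take $x_0=-\sum_{v\ge1} g_{i_v}$ and $x_v=x_0+kg_{i_v}$. Conversely, a solution satisfies $x_v-x_0=kg_{i_v}$ for some vertices $i_v$. For $1\le u<v$, we then have $g_{i_v}-g_{i_u}=g_j-g_i$ for some adjacent $i,j$. Thus $(i_u,i_v)=(i,j)$, and the vertices $i_v$ form a clique.

\emph{Step 2 (The groups).}
Set $H=3k$ and $Q=4k^4L^2$. The set $\mathcal I$ consists of the following pairs, for $0\le v<k$ and $0\le u<v<k$, respectively. The last column introduces centered variables.
\[
\begin{array}{lll}
\text{pair}&\text{size}&\text{variable}\\ \hline
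A_v=(3v,\,3v+1)&2LQ&\alpha_v=\xi_{A_v}-LQ\in[-LQ,LQ]\\
B_v=(3v+1,\,3v+2)&2LQ&\beta_v=LQ-\xi_{B_v}\in[-LQ,LQ]\\
C_{uv}=(3u+2,\,3v)&2L&r_{uv}=\xi_{C_{uv}}-L\in[-L,L]
\end{array}
\]

\emph{Step 3 (Evaluating $X$).}
If $I=(a,b)$ and $J=(b,c)$, then the block of $I$ precedes that of $J$. A pair of their entries is counted unless both equal $b$, so the two blocks contribute $\ell_I\ell_J-\xi_I(\ell_J-\xi_J)$. Up to constants, this gives
\[
\begin{array}{ll}
-(LQ+\alpha_v)(LQ+\beta_v)&\text{for }A_v\text{ and }B_v,\\
-(LQ-\beta_u)(L-r_{uv})&\text{for }B_u\text{ and }C_{uv},\\
-(L+r_{uv})(LQ-\alpha_v)&\text{for }C_{uv}\text{ and }A_v .
\end{array}
\]
If $u<w<v$, the entries of $A_w$ and $B_w$ lie strictly between the two entries of $C_{uv}$. Their contribution with $C_{uv}$ is therefore an affine function of $r_{uv}$ alone. The $C$-blocks have at most $k^2L$ entries in total, so their mutual contribution $X_C$ lies in $[0,k^4L^2]$. Any other two blocks have disjoint intervals and contribute a constant. Hence
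\begin{equation}\label{eq:X}
X=\Lambda-\sum_v\alpha_v\beta_v+\sum_{u<v}r_{uv}(\alpha_v-\beta_u)+X_C,
\end{equation}
where $\Lambda$ is an affine function of $\xi$ whose coefficients are computable integers of polynomial magnitude.

\emph{Step 4 (The convex costs).}
Let $\Gamma$ be the piecewise linear function that interpolates the values $\Gamma(Qx)=kQx^2/2$ for $x\in\mathbb Z$. Its slopes $k(2x+1)/2$ are increasing integers, because $k$ is even. Let $\chi_{uv}(r)$ be $0$ if $-r\in\mathcal D_{uv}$ and $1$ otherwise. The function $r^2+\chi_{uv}(r)$ is convex on the integers, since $r^2$ has second difference $2$ and $\chi_{uv}$ has second differences at least $-2$. We can thus choose convex integer-valued functions $\Phi_I$ with
\[
\sum_I\Phi_I(\xi_I)=\sum_v\Bigl[\Gamma(\alpha_v)+\frac{\alpha_v(\alpha_v-1)}2+\frac{\beta_v(\beta_v+1)}2\Bigr]
+\frac Q2\sum_{u<v}\bigl[r_{uv}^2+\chi_{uv}(r_{uv})\bigr]-\Lambda .
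\]
All sizes and increments are polynomial in $V$. Lemma~\ref{lem:real} therefore yields, in polynomial time, a switch rack of height $3k$ with $\OPT=E_1+\min F$, where $F=X+\sum_I\Phi_I$.

Put $\delta_u=\alpha_u-\beta_u$ and $\eta_u=\sum_{v>u}r_{uv}$. By~\eqref{eq:X}, we have $F=F_0+F_1+X_C$, where
\begin{align*}
F_0&=\sum_v\Gamma(\alpha_v)+\sum_{u<v}\Bigl[\frac Q2\bigl(r_{uv}^2+\chi_{uv}(r_{uv})\bigr)+r_{uv}(\alpha_v-\alpha_u)\Bigr],\\
F_1&=\sum_u\Bigl[\frac{\delta_u^2}2+\Bigl(\eta_u-\frac12\Bigr)\delta_u\Bigr].
\end{align*}
Since $|\eta_u-\tfrac12|\le kL$, completing the square gives $F_1\ge-k^3L^2/2$.

\emph{Step 5 (The gap).}
Suppose that $\alpha_v=Qx_v$ for integers $x_v$. The identity $k\sum_vx_v^2=(\sum_vx_v)^2+\sum_{u<v}(x_v-x_u)^2$ then gives
\begin{equation}\label{eq:squares}
F_0=\frac Q2\Bigl[\Bigl(\sum_vx_v\Bigr)^2+\sum_{u<v}\Bigl((r_{uv}+x_v-x_u)^2+\chi_{uv}(r_{uv})\Bigr)\Bigr].
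\end{equation}
The bracket is a nonnegative integer. It vanishes exactly when $x$ solves~\eqref{eq:system} and $r_{uv}=x_u-x_v$ for all $u<v$.

If the clique exists, take a solution $x$ of~\eqref{eq:system}, and set $\alpha_v=\beta_v=Qx_v$ and $r_{uv}=x_u-x_v$. These values lie in the permitted ranges. They give $F_0=F_1=0$, so $\min F\le k^4L^2$.

Suppose that the clique does not exist. For fixed $r$, the function $F_0$ is a sum of functions of the individual $\alpha_v$, each linear between consecutive multiples of $Q$. Its minimum over $[-LQ,LQ]^k$ is therefore attained at multiples of $Q$. By~\eqref{eq:squares}, $F_0\ge Q/2$ everywhere, and so
\[
\min F\ \ge\ 2k^4L^2-k^3L^2/2\ >\ k^4L^2 .
\]
Thus the clique exists if and only if $\OPT\le E_1+k^4L^2$.

\emph{Step 6 (Consequences).}
The reduction runs in polynomial time and produces a rack with $H=3k$ and $N\le V^{O(1)}$, where the exponent does not depend on $k$. A retrieval order can be checked in polynomial time. Parts (a) and (b) now follow from the results on cliques quoted in Section~\ref{sec:clique}. For part (c), note that energies are integers and that $\OPT\le N^2$. A $(1+\varepsilon)$-approximation with $\varepsilon=1/(N^2+1)$ is therefore optimal, so (c) follows from (b).
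\end{proof}

\end{document}
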